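# Finding Approximate Hidden Cuts in Autoregressive Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hidden cut of a distribution, or of a pure quantum state, is a split of its $n$ variables into two independent groups. Known efficient algorithms for locating one assume that the split is exact or that entropies of arbitrary subsets can be evaluated. We study the agnostic problem of finding the split that is closest to independent, and solve it up to a logarithmic factor for every autoregressive model. With $\tilde O(n^5/\epsilon^2)$ next-symbol queries and polynomial time, our algorithm returns a cut at distance $O(\log n)(\mathrm{OPT}+\epsilon)$ from a product. The guarantee holds in total variation, in squared Hellinger distance and, for quantum states, in infidelity. It extends to $k$ groups. We also show that samples and exact probabilities alone do not suffice: without conditioning on prefixes, even an exact cut takes $2^{\Omega(n)}$ queries to find.

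## 1 Introduction

A system that splits into nearly independent parts can be sampled, stored and controlled one part at a time. The split is usually unknown. Finding it is studied as variable clustering in machine learning [12] and as the *hidden cut problem* in quantum learning theory [5].

Real systems seldom factorize exactly, so the natural goal is agnostic: to compete with the best of the exponentially many splits. Existing methods do not provide this. Submodular minimization finds the split of least mutual information, but it needs entropies of arbitrary subsets of variables. The quantum algorithm of Bouland, Giurgica-Tiron and Wright [5] is designed for an exact cut, and the methods proposed for weakly entangled cuts are heuristic [15].

Many high-dimensional distributions and states are available in *autoregressive* form, meaning that we can query the law of the next symbol after any prefix. Examples include language models, Bayesian networks, matrix product states and autoregressive neural quantum states [14]. This access follows one fixed order of the variables, and it does not provide marginals of arbitrary subsets. We ask:

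<p align="center"><em>Do next-symbol queries suffice to find a nearly optimal split in polynomial time?</em></p>

We show that they do, with no assumption on the model.

- **An Agnostic Algorithm for Hidden Cuts.** We obtain an $O(\log n)$ approximation for two groups and an $O(k(k+\log n))$ approximation for $k$ groups (Theorem 1). For distributions, it is enough to sample the next symbol without seeing its probability (Corollary 1).
- **A Robust Way to Locate Dependence.** For any set $A$ of variables, we construct weights on the remaining variables. Their total controls the dependence between $A$ and its complement. The weight falling outside any set $X\supseteq A$ is at most a constant times the dependence across $X$ (Proposition 1).
- **Necessity of Conditioning.** An algorithm that can only draw samples and evaluate probabilities of complete strings needs exponentially many queries (Theorem 2).

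We do not prove that the logarithmic factor is necessary. Our quantum result uses a classical autoregressive description, and the version in which only copies of the state are given remains open.

### 1.1 Related Literature

**Hidden Cuts.** Bouland et al. [5] locate an exact cut in polynomial time from copies of a state. Liu et al. [9] determine the sample and query complexity of the underlying abelian state hidden subgroup problem. An exact algorithm using $q$ copies automatically tolerates infidelity of order $1/q$, which is inverse polynomial in $n$. Simidzija et al. [15] develop heuristics for approximate cuts.

**Information-Theoretic Clustering.** Mutual information across a cut is symmetric and submodular, so Queyranne's algorithm [13] minimizes it given an entropy oracle [7, 12]. We keep its outer loop, which records a candidate and then merges a pair. Our rule for choosing the pair does not use submodularity.

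**Additive Decompositions.** The closest agnostic result is due to Bogdanov and Wang [4]. They partition the variables of a queried function into $k$ additive groups with approximation ratio $O(kn^2)$, and obtain an additive guarantee for two groups in the 2-norm. Their inputs follow a product distribution, so splicing two typical inputs gives a typical input. In our problem, a spliced string can have probability zero.

**Learning with Prefix Queries.** Conditional access has been used to learn hidden Markov models and low-rank language models [8, 10], and to test whether all variables are independent [1]. These works do not search over partitions.

## 2 Problem Formulation

Let $\Sigma$ be a finite alphabet. A *model* specifies a distribution $P_j(\cdot\mid x_{<j})$ on $\Sigma$ for each position $j\in[n]$ and each prefix $x_{<j}$. It defines
$$P(x)=\prod_{j=1}^nP_j(x_j\mid x_{<j}).$$
The conditionals at prefixes of probability zero are arbitrary. A *state* is a unit vector $\psi(x)=\omega(x)\sqrt{P(x)}$, where $|\omega(x)|=1$. For a distribution we take $\omega\equiv1$.

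One query draws a symbol from $P_j(\cdot\mid x_{<j})$, evaluates $P_j(x_j\mid x_{<j})$, or evaluates $\omega(x)$. Arithmetic has unit cost. We write $P_A$ for the marginal on $A\subseteq[n]$, and set $0/0=0$ unless stated otherwise.

### 2.1 The Cost of a Partition

**Definition 1.** For a partition $\mathcal P$ of $[n]$, let
$$d_1(\mathcal P)=\min_Q\|P-Q\|_1,\qquad d_2(\mathcal P)=\min_\phi\|\psi-\phi\|_2^2,$$
where $Q$ ranges over distributions and $\phi$ over unit vectors that are products across $\mathcal P$. For a nonempty proper subset $A$, let $d_r(A)=d_r(\{A,A^c\})$.

The cost $d_1$, used only for distributions, is twice the total variation distance to a product. The cost $d_2$ lies between the least infidelity with a product state and twice that infidelity. For distributions, $d_2$ is twice the least squared Hellinger distance, and $d_2\le d_1$.

Given $r\in\{1,2\}$ and $2\le k\le n$, let $\mathrm{OPT}$ be the minimum of $d_r$ over partitions into $k$ nonempty parts.

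### 2.2 An Illustrative Example

Let $x_1,x_2$ be independent and uniform, and let $x_3=x_1$ and $x_4=x_2$. The cut $\{1,3\},\{2,4\}$ is exact. Suppose that, on the impossible prefixes with $x_3\ne x_1$, the model predicts $x_4=x_1$.

A natural heuristic changes one symbol of a sample and records which predictions move. Changing $x_1$ moves the predictions at both positions 3 and 4, so the heuristic links the two sides. A correct method must stop trusting the model once an edited string has become unlikely. It must also look backward, since position 3 depends only on an earlier position.

## 3 Main Results

Section 3.1 constructs the weights, and Section 3.2 uses them to merge variables. The guarantees appear in Section 3.3, followed by a proof outline. Complete proofs are in the appendices.

### 3.1 Dependence Weights

For a function $\Gamma$ from $\Sigma^n$ to a Hilbert space, let $M_j=\mathbb E_P[\Gamma\mid x_{\le j}]$ and
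$$I_j(P,\Gamma)=\mathbb E_P\|M_j-M_{j-1}\|^2 .$$
These increments sum to $\mathrm{Var}_P(\Gamma)$.

Fix a nonempty proper set $A$. Write $x=(a,b)$ with $a=x_A$ and $b=x_{A^c}$, and define
$$\alpha(x)=\prod_{j\in A}\sqrt{P_j(x_j\mid x_{<j})},\qquad \beta(x)=\prod_{j\notin A}\sqrt{P_j(x_j\mid x_{<j})}.$$
Then $\sqrt P=\alpha\beta$, which is the causal factorization underlying directed information [11]. For every $b$, the function $\alpha(\cdot,b)^2$ is a probability distribution. It is sampled by running the model with the positions outside $A$ forced to $b$.

**Forward Weights.** Consider two strings $x=(a,b)$ and $x'=(a',b)$, and the two distributions
$$\nu(a,a',b)=P(x)\,\alpha(x')^2,\qquad \nu'(a,a',b)=P(x')\,\alpha(x)^2 .$$
Both can be generated from left to right. At a position in $A$, each string draws its own symbol. At any other position, the shared symbol is predicted from $x$ under $\nu$ and from $x'$ under $\nu'$.

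Let $p_j,p_j'$ be the probabilities of $(x_{\le j},x'_{\le j})$ under $\nu,\nu'$. Define
$$z_j=\frac{p_j-p_j'}{p_j+p_j'},\qquad f_j=\mathbb E_{(\nu+\nu')/2}\,(z_j-z_{j-1})^2 .$$

**Backward Weights.** For $x=(a,b)$, define a vector indexed by $a'\in\Sigma^A$:
$$v_x(a')=\omega(a',b)\,\alpha(a',b)\,\min\Big\{1,\frac{\beta(a',b)}{\beta(a,b)}\Big\}.$$
The minimum is taken to be $1$ if $\beta(a,b)=0$. This vector describes how $A$ responds to $b$, discounting responses that make $b$ unlikely. It has norm at most one. Using the Frobenius norm, set
$$G(x)=v_xv_x^*,\qquad g_j=I_j(P,G).$$

**Swap Weights.** These are needed only for total variation. For $x=(a,b)$, $y=(a_1,b_1)$ and $y'=(a_2,b_2)$, define three distributions on triples of strings:
$$\begin{aligned}
\mu_0&=P(a,b)\,P(a_1,b_1)\,P(a_2,b_2),\\
\mu_1&=P(a_1,b)\,P(a,b_1)\,P(a_2,b_2),\\
\mu_2&=P(a_2,b)\,P(a,b_1)\,P(a_1,b_2).
\end{aligned}$$
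With $\sigma(t)=\mathrm{sgn}(t)\sqrt{|t|}$, set
$$Y=\frac{\mu_1-\mu_2}{\max\{\mu_0,\mu_1+\mu_2\}},\qquad s_j=\mathbb E_{y,y'\sim P}\,I_j\big(P,\sigma(Y(\cdot,y,y'))\big).$$

For $j\notin A$, let $w_j^A=f_j+g_j$ if $r=2$, and $w_j^A=f_j+g_j+s_j$ if $r=1$.

**Proposition 1.** *There is an absolute constant $C_0\geq1$ such that the following hold for every nonempty proper set $A$.*

1. *(Mass) $d_r(A)\le C_0\sum_{j\notin A}w_j^A$.*
2. *(Leakage) If $A\subseteq X\subsetneq[n]$, then $\sum_{j\notin X}w_j^A\le C_0\,d_r(X)$.*
3. *(Estimation) Each $w_j^A$ is the mean of a random variable in $[-8,8]$ that can be generated with $O(n)$ queries.*

### 3.2 The Merging Algorithm

The algorithm maintains a partition of $[n]$ into *blocks*. For each block $A$ that it encounters, it computes nonnegative estimates $\hat w_j^A$ with total error at most $\epsilon$. For distinct blocks, write $W(A,A')=\sum_{j\in A'}\hat w_j^A$. The *degree* of $A$ is $\sum_{A'\neq A}W(A,A')$. Let $T=\lceil2\ln n\rceil$.

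**Algorithm 1.** Start with singleton blocks. While there are at least $k$ blocks, repeat the following steps.

1. Record the candidate partition formed by the $k-1$ blocks of least degree and the union of the rest. Its *score* $\lambda$ is the $(k-1)$-th smallest degree. If $\lambda=0$, leave the loop.
2. Let $L$ consist of the $k-2$ blocks of least degree. If $W(A,A')\ge\lambda/(2k)$ for some $A\notin L$ and $A'\in L$, merge this pair and start the next iteration.
3. Otherwise, restrict $W$ to the blocks outside $L$ and normalize its rows. This gives a stochastic matrix $K$ with zero diagonal. Find distinct blocks $A,A'$ and $0\le t<T$ such that
$$\|K^{t+1}(A,\cdot)-K^t(A',\cdot)\|_1\le1,\tag{1}$$
and merge $A$ with $A'$.

Output the recorded candidate of least score.

**Algorithm Details.** In Step 3, there are at least two blocks outside $L$. Each row has sum at least $\lambda/2$ before normalization, so $K$ is well defined. Lemma 3 shows that a pair satisfying (1) exists. It can be found by computing the first $T$ powers of $K$.

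### 3.3 Query Complexity Analysis

**Theorem 1.** *Let $r\in\{1,2\}$, $2\le k\le n$ and $\epsilon,\gamma\in(0,1)$. Algorithm 1 makes $O(n^5\epsilon^{-2}\log(n/\gamma))$ queries and runs in polynomial time. With probability at least $1-\gamma$, its output is a $k$-partition $\mathcal P$ satisfying*
$$d_r(\mathcal P)\le C\,k\,(k+\log n)\,(\mathrm{OPT}+\epsilon),$$
*where $C$ is an absolute constant.*

For $k=2$, the bound is informative up to $\mathrm{OPT}$ of order $1/\log n$. The number of queries does not depend on the alphabet size, and the model may have arbitrarily long-range interactions.

**Corollary 1.** *For $r=1$, suppose that next symbols can be sampled but their probabilities are hidden. The guarantee of Theorem 1 holds with probability at least $2/3$, using $O(n^7|\Sigma|\epsilon^{-4}\log n)$ samples.*

**Remark.** Some positions may be required to stay together, such as the states and actions of one agent along a trajectory. Starting Algorithm 1 from these groups gives the same guarantee among partitions that respect them. The proof is unchanged.

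The next result shows that conditioning cannot be replaced by the sample-and-query access used in quantum-inspired algorithms [16].

**Theorem 2.** *Let $|\Sigma|=4$ and let $n$ be even. Consider a classical algorithm that makes at most $2^{n/300}$ queries, each of which draws $x\sim P$ or evaluates $P(x)$ at a complete string. There is a distribution $P$ with an exact cut on which the algorithm outputs a bipartition of cost at most $1/2$ with probability only $o(1)$. This holds for both costs.*

### 3.4 Proof Sketch

**Step 1: Bounding the Leakage.** For a model that is exactly a product across $X\supseteq A$, all three weights vanish outside $X$. We compare $P$ with the nearest such model. The comparison bounds the sum of squared martingale increments at once, so it loses no factor of $n$.

**Step 2: Bounding the Mass.** If the forward weights are small, $P$ is close to a model in which $A$ never influences the other variables. If the backward weights are also small, the response of $A$ to the other variables is nearly constant. The state is then close to a product. The swap weights detect weak, widely spread dependence, which total variation penalizes more heavily.

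**Step 3: Choosing a Pair.** A random walk on at most $n$ blocks has entropy at most $\ln n$. Hence two walks from distinct blocks overlap within $O(\log n)$ steps. If these blocks lie in different optimal parts, some block sends an $\Omega(1/\log n)$ fraction of its weight outside its part. The leakage bound then implies that the current score is small.

## 4 Conclusion

Next-symbol queries suffice to find a hidden cut within a logarithmic factor of optimal, for distributions and for pure states. Samples and probabilities of complete strings do not. It remains to determine whether a constant ratio is possible with autoregressive access, and what ratio is achievable from copies of a quantum state.

# Appendices

## A Proofs of Theorem 1 and Corollary 1

### A.1 Preliminaries

The notation $\lesssim$ hides absolute constants. Define
$$h(P,Q)=\|\sqrt P-\sqrt Q\|_2^2,\qquad \Delta(P,Q)=\frac12\sum_x\frac{(P(x)-Q(x))^2}{P(x)+Q(x)}.$$
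Pointwise comparison gives $h/2\le\Delta\le h\le\|P-Q\|_1$. Both $h$ and the $\ell_1$ distance are subadditive over independent products and cannot increase under coarsening. Since $p\le2q+2(\sqrt p-\sqrt q)^2$,
$$\mathbb E_P\varphi\le2\,\mathbb E_Q\varphi+2\|\varphi\|_\infty\,h(P,Q)\qquad\text{for every }\varphi\ge0.\tag{2}$$

If $\xi$ is any product vector across $\mathcal P$, not necessarily normalized, then
$$d_2(\mathcal P)\le2\|\psi-\xi\|^2.\tag{3}$$
To see this, write $\xi$ as a multiple of a unit product vector $\phi$ with $t=\langle\phi,\psi\rangle\ge0$. Then $\|\psi-\phi\|^2=2-2t\le2(1-t^2)\le2\|\psi-\xi\|^2$.

We use four lemmas, proved in Appendix A.4.

**Lemma 1.** *Suppose $\|\hat\Gamma(x)\|\le1$ for all $x$, and $I_j(Q,\hat\Gamma)=0$ for all $j\in J$. Then, for every $P$ and $\Gamma$,*
$$\sum_{j\in J}I_j(P,\Gamma)\le2\,\mathbb E_P\|\Gamma-\hat\Gamma\|^2+84\,h(P,Q).$$

In particular, the increments $I_j(Q,\hat\Gamma)$ vanish on $J$ when $Q$ is a product across $J$ and $\hat\Gamma$ agrees $Q$-almost surely with a function of $x_{J^c}$.

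**Lemma 2.** *Let models $P,Q$ have factors $(\alpha,\beta)$ and $(\hat\alpha,\hat\beta)$ with respect to the same set $A$. Then $\|(\alpha-\hat\alpha)\beta\|_2^2$ and $\|\hat\alpha(\beta-\hat\beta)\|_2^2$ are both at most $2h(P,Q)$.*

**Lemma 3.** *Let $K$ be a stochastic matrix with zero diagonal on at most $n$ states. Some distinct states $A,A'$ and some $0\le t<T$ satisfy (1). If a partition of the states separates such a pair, some state leaves its own part in one step with probability greater than $1/(4T)$.*

**Lemma 4.** *Every partition $\{A_1,\dots,A_k\}$ has cost $d_r$ at most $3\sum_{l<k}d_r(A_l)$.*

### A.2 Proof of Proposition 1

We first set up the comparison used in the next two subsections. Fix $A\subseteq X\subsetneq[n]$, and let $\phi$ be a unit product vector across $X$ with $\|\psi-\phi\|^2=\delta=d_2(X)$. Write $\phi=\hat\omega\sqrt Q$, where both $Q$ and the phase $\hat\omega$ are products across $X$.

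Choose models for the two factors of $Q$ separately and interleave them. Each conditional $Q_j$ then depends only on earlier symbols from the same side as $j$. Since $|\sqrt P-\sqrt Q|\le|\psi-\phi|$ pointwise,
$$h(P,Q)\le\delta,\qquad \|(\omega-\hat\omega)\sqrt P\|_2\le2\sqrt\delta.\tag{4}$$

#### A.2.1 Leakage of the Forward Weights

Let $e_j(u)=h(P_j(\cdot\mid u),Q_j(\cdot\mid u))$. Telescoping the affinities $\sum_u\sqrt{P(u)Q(u)}$ over prefix lengths gives
$$\sum_{j=1}^n\sum_{u\in\Sigma^{j-1}}\sqrt{P(u)Q(u)}\,e_j(u)=h(P,Q)\le\delta .$$
Call a prefix $u$ *bad* if $Q(u)<P(u)/4$. On every other prefix, $P(u)\le2\sqrt{P(u)Q(u)}$. Hence
$$\sum_j\sum_{u\text{ not bad}}P(u)\,e_j(u)\le2\delta.\tag{5}$$
The minimal bad prefixes describe disjoint events, and each satisfies $P(u)\le4(\sqrt{P(u)}-\sqrt{Q(u)})^2$. Therefore
$$P(\text{some prefix of }x\text{ is bad})\le4\delta.\tag{6}$$

Fix $j\notin X$ and a pair of prefixes $(x_{<j},x'_{<j})$. Let $p,p'$ be its probabilities under $\nu,\nu'$, and let $q,q'$ be the two next-symbol laws. A direct calculation shows that this pair contributes
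$$\frac{2p^2p'^2}{(p+p')^2}\sum_{c\in\Sigma}\frac{(q_c-q'_c)^2}{pq_c+p'q'_c}\le4\min\{p,p'\}\,h(q,q')$$
to $f_j$. The two prefixes agree outside $X$, so $Q_j$ is the same on both. Thus $h(q,q')\le2e_j(x_{<j})+2e_j(x'_{<j})$, and the contribution is at most
$$8p\,e_j(x_{<j})+8p'\,e_j(x'_{<j}).$$

Let $\tau$ be the first time at which either prefix is bad, with $\tau=\infty$ if there is none. The string $x$ has law $P$ under $\nu$, and $x'$ has law $P$ under $\nu'$. By (5), the steps $j\le\tau$ outside $X$ contribute at most $32\delta$.

The sequence $z_j$ is a martingale in $[-1,1]$ under $(\nu+\nu')/2$. All steps after $\tau$ therefore contribute at most $\mathbb E[1-z_\tau^2;\ \tau\le n]$. A stopped pair with probabilities $p,p'$ contributes $2pp'/(p+p')\le2\min\{p,p'\}$ to this expectation. Bound this by $2p$ if the prefix of $x$ is bad, and by $2p'$ otherwise. By (6), the total is at most $16\delta$. We conclude that
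$$\sum_{j\notin X}f_j\le48\,d_2(X).\tag{7}$$

#### A.2.2 Leakage of the Backward Weights

Define $\hat v_x$ and $\hat G$ from $(Q,\hat\omega)$ in the same way as $v_x$ and $G$. Let $x$ be in the support of $Q$. The factors at positions outside $X$ cancel in $\hat\beta(a',b)/\hat\beta(a,b)$, and $\hat\alpha$ does not depend on those positions. They affect $\hat v_x$ only through a global phase, which cancels in $\hat G(x)$. So $\hat G$ agrees $Q$-almost surely with a function of $x_X$.

Use primes for evaluation at $(a',b)$. Then
$$\sqrt{P(x)}\,v_x(a')=\omega'\alpha\alpha'\min\{\beta,\beta'\}.$$
Replace $\omega',\alpha,\alpha',\beta,\beta'$ by their hatted versions, in this order. The five changes are bounded pointwise by
$$\alpha\,\alpha'\beta'|\omega'-\hat\omega'|,\quad \alpha'|\alpha-\hat\alpha|\beta,\quad \hat\alpha|\alpha'-\hat\alpha'|\beta',\quad \hat\alpha'\hat\alpha|\beta-\hat\beta|,\quad \hat\alpha\hat\alpha'|\beta'-\hat\beta'|.$$
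Take $\ell_2$ norms over $(a,a',b)$. In each expression, the square of the first factor sums to one over a variable that does not occur in the other factors. By (4) and Lemma 2, the norms add up to at most $(2+4\sqrt2)\sqrt\delta$.

The result of these replacements is $\sqrt{Q(x)}\,\hat v_x$. Changing $\sqrt Q$ back to $\sqrt P$ costs at most $\sqrt\delta$ more. Thus $\mathbb E_P\|v_x-\hat v_x\|^2\le81\delta$.

Vectors of norm at most one satisfy $\|uu^*-vv^*\|_F\le2\|u-v\|$. Lemma 1 with $J=X^c$ now gives
$$\sum_{j\notin X}g_j\le732\,d_2(X).\tag{8}$$

#### A.2.3 Leakage of the Swap Weights

Here let $Q$ be a product across $X$ with $\|P-Q\|_1=d_1(X)$. Define $\hat\mu_0,\hat\mu_1,\hat\mu_2$ and $\hat Y$ from $Q$. Since $A\subseteq X$, the factors on $X^c$ are common to the three measures. For fixed $y,y'$, the function $\hat Y(\cdot,y,y')$ therefore agrees $Q$-almost surely with a function of $x_X$.

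Let $D$ and $\hat D$ be the denominators of $Y$ and $\hat Y$. We have
$$D(Y-\hat Y)=(\mu_1-\hat\mu_1)-(\mu_2-\hat\mu_2)+(\hat D-D)\hat Y .$$
Because $\mu_0\le D$ and $|\hat Y|\le1$,
$$\mathbb E_{\mu_0}|Y-\hat Y|\le2\sum_{l=0}^2\|\mu_l-\hat\mu_l\|_1\le18\,d_1(X).$$
Also $|\sigma(t)-\sigma(t')|^2\le2|t-t'|$. Applying Lemma 1 for each $y,y'$ and averaging gives
$$\sum_{j\notin X}s_j\le156\,d_1(X).\tag{9}$$
Together with $d_2\le d_1$ for distributions, (7)–(9) prove part 2.

#### A.2.4 Mass for the Cost $d_2$

Let $\mathsf F=\sum_{j\notin A}f_j$ and $\mathsf B=\sum_{j\notin A}g_j$. At positions in $A$, the laws $\nu$ and $\nu'$ use the same conditional, so $f_j=0$. Hence $\mathsf F=\Delta(\nu,\nu')$ and $h(\nu,\nu')\le2\mathsf F$.

The law of $x$ under $\nu'$ is
$$R(a,b)=\alpha(a,b)^2P_{A^c}(b).$$
Its law under $\nu$ is $P$, so $h(P,R)\le2\mathsf F$.

Under $R$, the conditional law of $b$ given $x_{\le j}$ is $P_{A^c}$ conditioned on the revealed symbols of $b$. Indeed, summing out the unrevealed symbols of $a$ leaves $P_{A^c}(b)$ times a function of $x_{\le j}$. Every function of $b$ thus has zero increments under $R$ at positions in $A$.

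Define the unit vector $u_b(a')=\omega(a',b)\alpha(a',b)$, and let $G^0(x)=u_bu_b^*$. Then
$$\mathbb E_P\|v_x-u_b\|^2\le\sum_{a,a',b}\alpha^2\alpha'^2(\beta-\beta')^2=h(\nu,\nu')\le2\mathsf F .$$
So $\mathbb E_P\|G-G^0\|_F^2\le8\mathsf F$. Lemma 1, applied with $(R,G^0)$ and $J=A$, gives $\sum_{j\in A}g_j\lesssim\mathsf F$. Since all the $g_j$ sum to $\mathrm{Var}_P(G)$,
$$\mathrm{Var}_P(G^0)\le2\,\mathrm{Var}_P(G)+16\mathsf F\lesssim\mathsf F+\mathsf B .$$

Let $\xi=\omega\sqrt R$, so that $\xi(a,b)=u_b(a)\sqrt{P_{A^c}(b)}$. Viewing $\xi$ as a matrix indexed by $(a,b)$, we have $\xi\xi^*=\rho:=\mathbb E_PG^0$. The best rank-one approximation of $\xi$ is a product vector, and its squared error is
$$1-\lambda_{\max}(\rho)\le1-\mathrm{tr}\,\rho^2=\mathrm{Var}_P(G^0).$$
Moreover, $\|\psi-\xi\|^2=h(P,R)\le2\mathsf F$. The triangle inequality and (3) yield
$$d_2(A)\lesssim\mathsf F+\mathsf B.\tag{10}$$

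#### A.2.5 Mass for the Cost $d_1$

Let $\mathsf S=\sum_{j\notin A}s_j$ and $\eta=d_2(A)$. By (10), it suffices to show that $d_1(A)\lesssim\mathsf S+\eta$.

In this subsection, let $R$ be a product distribution across $A$ with $h(P,R)\le\eta$. The law $R^{\otimes3}$ is invariant under permutations of the three $A$-parts. Thus $h(\mu_l,R^{\otimes3})\le3\eta$ for $l=0,1,2$. Define
$$Y^0=\frac{P(a_1,b)P(a_2,b_2)-P(a_2,b)P(a_1,b_2)}{P(a_1,b)P(a_2,b_2)+P(a_2,b)P(a_1,b_2)}.$$
This function depends on $x$ only through $b$, and $Y=Y^0$ whenever $0<\mu_0\le\mu_1+\mu_2$.

If $\mu_0>\mu_1+\mu_2$, some $l\in\{1,2\}$ has $\mu_l<\mu_0/2$, and then $\mu_0\lesssim(\sqrt{\mu_0}-\sqrt{\mu_l})^2$. Therefore $\mu_0(Y\ne Y^0)\lesssim\eta$. Apply Lemma 1 with $(R,\sigma(Y^0))$ and $J=A$, and average over $y,y'$. This gives $\sum_{j\in A}s_j\lesssim\eta$, and hence
$$\mathbb E_{y,y'\sim P}\,\mathrm{Var}_{x\sim P}\,\sigma(Y^0)\lesssim\mathsf S+\eta .$$
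Express the variance using a fourth independent string $\tilde x=(\tilde a,\tilde b)$, and change measure by (2). We obtain
$$\mathbb E_{R^{\otimes4}}\big(\sigma(Y^0(x,y,y'))-\sigma(Y^0(\tilde x,y,y'))\big)^2\lesssim\mathsf S+\eta.\tag{11}$$

Under $R^{\otimes4}$, the strings $b,\tilde b,b_2$ are i.i.d. given $a_1,a_2$. Since $R(P=0)\le\eta$, all six values $P(a_i,c)$, with $i\in\{1,2\}$ and $c\in\{b,\tilde b,b_2\}$, are positive except with probability at most $6\eta$. On this symmetric event, set
$$\ell(c)=\tfrac12\ln\frac{P(a_1,c)}{P(a_2,c)},\qquad\text{so that}\qquad Y^0(x,y,y')=\tanh(\ell(b)-\ell(b_2)).$$

Let $\theta$ be the range of the three values of $\ell$. Always $|Y^0|\le\tanh\theta$. Given the unordered values, $\ell(b_2)$ is a median with probability at least $1/3$. In that case the two terms in (11) have opposite signs. Their squared difference is then at least $\tanh\theta$, by subadditivity of $\tanh$ on $[0,\infty)$. It follows that
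$$\mathbb E_{R^{\otimes3}}|Y^0|\lesssim\mathsf S+\eta .$$

Using (2) once more,
$$\|\mu_1-\mu_2\|_1=\mathbb E_{\mu_1}|Y^0|+\mathbb E_{\mu_2}|Y^0|\lesssim\mathsf S+\eta .$$
The pair $(a_1,b)$ has law $P$ under $\mu_1$ and law $P_A\otimes P_{A^c}$ under $\mu_2$. So $d_1(A)\le\|\mu_1-\mu_2\|_1$, which proves part 1.

#### A.2.6 Estimation

To estimate $f_j$, sample from $(\nu+\nu')/2$ and compute $(z_j-z_{j-1})^2\in[0,4]$.

For the other weights, use
$$I_j(P,\Gamma)=\mathbb E\|M_j\|^2-\mathbb E\|M_{j-1}\|^2,\qquad \mathbb E\|M_j\|^2=\mathbb E\langle\Gamma(x),\Gamma(\tilde x)\rangle,$$
where $x,\tilde x$ share a sampled prefix of length $j$ and are completed independently. For $s_j$, we also sample $y,y'$. The inner product is then an explicit number in $[-1,1]$.

For $g_j$, the inner product is $|\langle v_x,v_{\tilde x}\rangle|^2$. Draw $a'$ from $q=\frac12(\alpha(\cdot,b)^2+\alpha(\cdot,\tilde b)^2)$, and set
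$$\zeta=\overline{v_x(a')}\,v_{\tilde x}(a')/q(a').$$
Then $|\zeta|\le1$ and $\mathbb E\zeta=\langle v_x,v_{\tilde x}\rangle$. Two independent copies give the unbiased estimator $\mathrm{Re}(\zeta_1\overline{\zeta_2})\in[-1,1]$.

Each estimator generates or evaluates a constant number of strings, and so uses $O(n)$ queries. Their sum lies in $[-8,8]$. ∎

### A.3 Proof of Theorem 1 and Corollary 1

At most $2n$ blocks occur. For each block and each $j$, average $O(n^2\epsilon^{-2}\log(n/\gamma))$ fresh estimators, and replace a negative average by zero. By Hoeffding's inequality and a union bound, with probability at least $1-\gamma$ every block satisfies $\sum_j|\hat w_j^A-w_j^A|\le\epsilon$. This uses the claimed number of queries. Assume this event holds.

Let $\mathcal P^*$ be an optimal partition, and put $\kappa=C_0\mathrm{OPT}+\epsilon$. We claim that some recorded score satisfies
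$$\lambda\le\max\{2k,8T\}\,\kappa.\tag{12}$$

This is clear if a score is zero. Otherwise the loop ends with $k-1$ blocks, so there is a first merge joining different parts of $\mathcal P^*$. Just before it, every block lies inside a part $X$ of $\mathcal P^*$. Since $d_r(X)\le\mathrm{OPT}$, the leakage bound shows that every block sends estimated weight at most $\kappa$ outside its part.

- If the merge occurs in Step 2, then $\lambda/(2k)\le\kappa$.
- If it occurs in Step 3, every state of $K$ leaves its part with probability at most $2\kappa/\lambda$. Lemma 3 gives $2\kappa/\lambda>1/(4T)$.

This proves (12). For the output candidate, the mass bound gives $d_r(A)\le C_0(\lambda+\epsilon)$ for each of its $k-1$ selected blocks. By Lemma 4, its cost is at most $3(k-1)C_0(\lambda+\epsilon)$. Combining this with (12) proves Theorem 1.

For Corollary 1, define a random model $\hat P$ by replacing each conditional with the empirical law of $N=\lceil100n^2|\Sigma|/\epsilon^2\rceil$ draws. We generate each conditional when it is first needed and then store it. Replacing the conditionals one position at a time shows that
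$$\mathbb E\|P-\hat P\|_1\le\sum_j\mathbb E_{x\sim P}\,\mathbb E\|P_j(\cdot\mid x_{<j})-\hat P_j(\cdot\mid x_{<j})\|_1\le n\sqrt{|\Sigma|/N}\le\epsilon/10 .$$
With probability at least $9/10$, every partition has costs under $P$ and $\hat P$ that differ by at most $\epsilon$. Apply Theorem 1 to $\hat P$ with $\gamma=1/10$, and enlarge $C$. ∎

### A.4 Proofs of the Supporting Lemmas

#### A.4.1 Proof of Lemma 1

The increments of $\Gamma-\hat\Gamma$ sum to at most $\mathbb E_P\|\Gamma-\hat\Gamma\|^2$. It therefore suffices to prove $\sum_{j\in J}I_j(P,\hat\Gamma)\le42\Delta$, where $\Delta=\Delta(P,Q)$.

Let $m=(P+Q)/2$ and $Z=(P-Q)/(P+Q)$, so that $\mathbb E_mZ^2=\Delta$. Let $U_j,V_j,Z_j$ be the conditional expectations under $m$, given $x_{\le j}$, of $\hat\Gamma$, $Z\hat\Gamma$ and $Z$. Let $M_j$ and $N_j$ be the conditional expectations of $\hat\Gamma$ under $P$ and $Q$, set to zero on null prefixes. Then
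$$(1+Z_j)M_j=U_j+V_j,\qquad(1-Z_j)N_j=U_j-V_j .$$
Writing $\partial$ for the difference between times $j$ and $j-1$, we get
$$\begin{aligned}
(1+Z_j)\,\partial M_j&=\partial U_j+\partial V_j-M_{j-1}\,\partial Z_j,\\
(1-Z_j)\,\partial N_j&=\partial U_j-\partial V_j+N_{j-1}\,\partial Z_j .
\end{aligned}$$
For $j\in J$, the second left-hand side vanishes $m$-almost surely. Subtracting gives
$$(1+Z_j)\,\partial M_j=2\,\partial V_j-(M_{j-1}+N_{j-1})\,\partial Z_j .$$
Orthogonality of martingale increments now yields
$$\sum_{j\in J}\mathbb E_m(1+Z_j)^2\|\partial M_j\|^2\le8\,\mathbb E_m\|Z\hat\Gamma\|^2+8\,\mathbb E_mZ^2\le16\Delta .$$

Let $\tau$ be the first time with $Z_\tau<-1/2$. For $j<\tau$, the density $1+Z_j$ of $P$ with respect to $m$ is at most $2(1+Z_j)^2$. These steps contribute at most $32\Delta$ to $\sum_{j\in J}I_j(P,\hat\Gamma)$.

Optional stopping gives $m(\tau\le n)\le4\Delta$, and hence $P(\tau\le n)\le2\Delta$. On this event, the squared increment at $\tau$ is at most $4$. The later squared increments have conditional expected sum at most $1$. The remaining contribution is therefore at most $10\Delta$. ∎

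#### A.4.2 Proof of Lemma 2

We use the cut-and-paste identity from communication complexity [2]. The vectors $\hat\alpha\beta$ and $\alpha\hat\beta$ are square roots of distributions, since each comes from interleaving the two models. Their inner product equals $\langle\alpha\beta,\hat\alpha\hat\beta\rangle$. Hence
$$\|\hat\alpha\beta-\alpha\hat\beta\|_2^2=\|\alpha\beta-\hat\alpha\hat\beta\|_2^2=h(P,Q).$$

Fix a string. If $\alpha-\hat\alpha$ and $\beta-\hat\beta$ have the same sign, then $\hat\alpha\beta$ lies between $\alpha\beta$ and $\hat\alpha\hat\beta$. Otherwise, both $\alpha\beta$ and $\hat\alpha\hat\beta$ lie between $\hat\alpha\beta$ and $\alpha\hat\beta$. In either case, $|\alpha-\hat\alpha|\beta$ and $\hat\alpha|\beta-\hat\beta|$ are at most
$$\max\{|\alpha\beta-\hat\alpha\hat\beta|,\ |\hat\alpha\beta-\alpha\hat\beta|\}.$$
Squaring and summing proves the lemma. ∎

#### A.4.3 Proof of Lemma 3

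The first claim follows from the entropy-increment argument used to study harmonic functions [3]. Let $\pi$ be a stationary distribution of $K$, and let $H_t=\sum_A\pi(A)H(K^t(A,\cdot))$, with entropy measured in nats. The law $K^{t+1}(A,\cdot)$ is a mixture of the laws $K^t(A',\cdot)$. Using stationarity,
$$H_{t+1}-H_t=\sum_{A,A'}\pi(A)K(A,A')\,\mathrm{KL}\big(K^t(A',\cdot)\,\|\,K^{t+1}(A,\cdot)\big).$$
We have $H_0=0$ and $H_T\le\ln n\le T/2$. So some $t<T$ and some pair with $K(A,A')>0$ have divergence at most $1/2$. These states are distinct because the diagonal is zero. Pinsker's inequality $\|p-q\|_1^2\le2\,\mathrm{KL}(p\|q)$ [6] gives (1).

For the second claim, suppose every state leaves its part with probability at most $1/(4T)$. Let $X$ be the part containing $A$, with $A'\notin X$. Then
$$K^{t+1}(A,X)-K^t(A',X)\ge1-\frac{2t+1}{4T}>\frac12,$$
which contradicts (1). ∎

#### A.4.4 Proof of Lemma 4

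For $r=1$, comparing the marginals of $P$ with those of the nearest product gives $\|P-P_A\otimes P_{A^c}\|_1\le3d_1(A)$. Let $B_l=A_{l+1}\cup\dots\cup A_k$. Marginalizing shows that
$$\|P_{A_l\cup B_l}-P_{A_l}\otimes P_{B_l}\|_1\le3d_1(A_l).$$
Summing over $l<k$ bounds the distance from $P$ to $\bigotimes_lP_{A_l}$.

For $r=2$, let $u_l$ be the factor on $A_l$ of a nearest unit product vector across $A_l$. Let $\Pi_l$ project the $A_l$-coordinates onto $u_l$. Then $\|\psi-\Pi_l\psi\|^2\le d_2(A_l)$. These projections commute, so
$$\|\psi-\Pi_1\cdots\Pi_{k-1}\psi\|^2\le\sum_{l<k}d_2(A_l).$$
The projected vector is a product across the partition, and (3) completes the proof. ∎

## B Proof of Theorem 2

**The Instance.** Let $M=\lceil2^{n/100}\rceil$, and let $X$ be a uniformly random set of size $n/2$. Draw two lists of independent uniform strings, $u_1,\dots,u_M\in\Sigma^X$ and $v_1,\dots,v_M\in\Sigma^{X^c}$. Let $P$ be the law of $(u_I,v_J)$ for independent uniform indices $I,J$. The cut $X$ is exact.

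Call the instance *good* if both of the following hold:

- Any two entries of the same list agree in fewer than $n/4$ positions.
- At every position, each symbol has probability at most $1/2$ under $P$.

By Hoeffding's inequality, the instance fails to be good with probability at most $M^2e^{-n/16}+4ne^{-M/8}=o(1)$.

**All Other Cuts Are Costly.** On a good instance, any other bipartition splits $X$ or $X^c$ into two nonempty pieces. The larger piece has at least $n/4$ positions, so it determines the list entry. In particular, it determines the symbol at a fixed position of the smaller piece.

The two sides can therefore be coarsened to two equal symbols, whose common law $p$ satisfies $\max_cp_c\le1/2$. The affinity of this pair with any product law $q\otimes q'$ is $\sum_c\sqrt{p_cq_cq'_c}\le2^{-1/2}$. Thus the bipartition has $d_1\ge d_2\ge2-\sqrt2>1/2$.

**The Exact Cut Cannot Be Found.** Suppose the algorithm makes at most $N\le2^{n/300}$ queries. Run it against a dummy oracle that answers sample requests with independent uniform strings $z^1,z^2,\dots$. The dummy answers an evaluation with $M^{-2}$ if the string was previously returned, and with $0$ otherwise. This run is independent of $X$, so it outputs $\{X,X^c\}$ with probability at most $2/\binom n{n/2}$.

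We couple this run to the real one. Draw the index pairs $(I_l,J_l)$ of the real samples. Except with probability $N^2/M$, no index repeats within either list. In that case, set $u_{I_l}=z^l_X$ and $v_{J_l}=z^l_{X^c}$, and draw all remaining entries independently. This gives the correct conditional law of the instance and its samples.

On a good instance, the dummy's answers are correct unless one of two events occurs.

1. An evaluated string agrees, on $X$ or on $X^c$, with a list entry not yet revealed. This has probability at most $2NM4^{-n/2}$.
2. An evaluated string equals $(z^l_X,z^{l'}_{X^c})$ for two earlier samples that differ in more than $n/2$ positions. For fixed strings, this prescribes membership in $X$ for more than $n/2$ positions. Since the dummy run is independent of $X$, the total probability is at most $N^3\,2^{n/2}/\binom n{n/2}\le N^3(n+1)2^{-n/2}$.

All these probabilities are $o(1)$. The algorithm therefore succeeds with probability $o(1)$ on the random instance, and hence on some fixed instance. ∎
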